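# SEED: Minimax-Optimal Minimal Interventions in Bayesian Optimization with Unknown Lengthscales

Claude

*Autonomous unpublished manuscript*

## Abstract

Default-aware Bayesian optimization (BO) looks for a good configuration that changes few parameters of a default. Existing guarantees assume known lengthscales and do not produce a smallest set of changes. We determine, up to logarithms, how many trials are needed to find the best configuration with $k$ changes, as an explicit function of the sorted Matérn lengthscales and of a cap on the changes per trial. The optimum is attained by SEED, a single batch of random sparse trials that uses neither the lengthscales nor the smoothness $\nu$. Weakly relevant parameters change the exponent. When the inverse squared lengthscales have bounded sum, accuracy $\varepsilon$ costs $\varepsilon^{-2-3k/\nu}$ trials, compared with $\varepsilon^{-2-2k/\nu}$ for known lengthscales and $\varepsilon^{-2-k/\nu}$ under exact sparsity. Policies that always stay far from the default need exponentially many trials. We also determine the minimax cumulative regret against the best $k$-change configuration, which has a phase transition at $\nu=2$.

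## 1 Introduction

BO is often applied to a system that already works. Every parameter that a recommendation changes must then be reviewed, so a short list of changes has value of its own.

Daulton et al. (2026) formalize this as the *minimal-intervention problem*: reach a prescribed fraction of the possible improvement with the fewest changes. Their policy, BONSAI, prunes acquisition maximizers toward the default. Its regret analysis takes the kernel as known. Its main sparsity guarantee further assumes that the model gives infinite lengthscales to exactly the irrelevant coordinates. As they point out, fitted lengthscales are finite, and removing irrelevant changes does not give minimum cardinality.

This leaves the underlying question open: *if every parameter may matter a little, and we do not know which matter most, how many trials does a minimal intervention cost?*

We answer it with matching bounds. The obstacle is *masking*. A trial that changes many parameters tests many small interventions at once, but its weakly relevant changes can jointly erase the effect being sought. A trial that changes few parameters avoids this, but tests little. Our policy, SEED (Sparse Experiments Extrapolated to the Default), strikes the optimal balance.

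**Contributions.**

1. We give matching upper and lower bounds for every lengthscale profile and every cap on changes per trial, at all sufficiently fine accuracies (Theorems 6.1 and 6.2).
2. We obtain interventions of at most the minimum cardinality, and of nearly the target value, without any lengthscale separation or gap condition (Corollary 6.3).
3. We show that each change costs one dimension under exact sparsity, two under approximate sparsity with known lengthscales, and three with unknown lengthscales (Corollary 6.4 and Proposition 6.5).
4. We determine the minimax cumulative regret under approximate sparsity (Theorem 6.6).

## 2 Background

**Noisy optimization.** In round $t$, a policy chooses $x_t\in\mathbb X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Policies may be adaptive and randomized.

**ARD Matérn kernels.** Under automatic relevance determination (ARD), coordinate $j$ has its own lengthscale $\ell_j$. Put $\theta_j=\ell_j^{-2}\ge0$ and $\|x\|_\theta^2=\sum_j\theta_jx_j^2$. The Matérn-$\nu$ kernel is the Gaussian scale mixture
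$$
K_\theta(x,x')=\mathbb E\,e^{-\Lambda\|x-x'\|_\theta^2},\qquad \Lambda=\frac{\nu}{2G},\quad G\sim\mathrm{Gamma}(\nu,1).
$$
This is the standard integral for the modified Bessel function (DLMF 10.32.10). We write $\mathcal F(\theta)$ for the ball of radius $B$ in its reproducing kernel Hilbert space (RKHS).

**Approximate sparsity.** The SAAS prior (Eriksson and Jankowiak, 2021), which BONSAI uses in its experiments, draws the $\theta_j$ from a half-Cauchy law with a small global scale. A few are large, most are small, and none is zero. A deterministic counterpart is
$$
\Theta=\Big\{\theta\ge0:\sum_j\theta_j\le1\Big\}.
$$

## 3 Related Work

**Sparse BO.** The closest work is Daulton et al. (2026), from which we take the problem. Liu et al. (2023) optimize sparsity together with the objective, without rates. Wang et al. (2026) give minimax bounds for sparse actions when rewards are linear.

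**Kernel bandits.** For a known Matérn kernel in dimension $d$, the optimal sample complexity is $\varepsilon^{-2-d/\nu}$ and the optimal regret is $T^{(\nu+d)/(2\nu+d)}$, up to logarithms (Scarlett et al., 2017; Li and Scarlett, 2022). Ma and Scarlett (2026) give general lower bounds through the information gain of a given kernel. Berkenkamp et al. (2019) allow unknown lengthscales, with rates governed by the ambient dimension.

**Few relevant variables.** Chen et al. (2012) and Tyagi and Gärtner (2013) obtain logarithmic dependence on $d$ when $f$ depends on only a few coordinates. The latter show that not knowing those coordinates leaves the regret exponent unchanged for Lipschitz rewards. We show that this robustness fails under approximate sparsity.

**Borrowed techniques.** Perturbing a random subset of coordinates is an established heuristic (Regis and Shoemaker, 2013). Extrapolation in a perturbation level or treatment probability appears in Cook and Stefanski (1994) and Cortez et al. (2022). Our bandwidth rule follows Kerkyacharian et al. (2001) and Goldenshluger and Lepski (2011), and elimination follows Even-Dar et al. (2006). Our lower bounds hide a bump, as in Scarlett et al. (2017), and make informative trials costly, as in Hao et al. (2020). The new ingredients are a masking inequality (Lemma A.3) and a dimension-free extrapolation bound that matches it (Lemma A.1).

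## 4 Problem Setting

The search space is a unit cube with an arbitrary default. After translation and reflection, the default is $0$ and $\mathbb X=\prod_jI_j$, where each $I_j\supseteq[0,1/2]$ has length one. Define
$$
A(x)=\{j:x_j\ne0\},\qquad \mathbb X_k=\{x\in\mathbb X:|A(x)|\le k\},\qquad F_k=\max_{\mathbb X_k}f .
$$

Fix the largest intervention size $k\ge1$ of interest. For a tolerance $\rho\in[0,1)$, the minimal-intervention problem is
$$
k^\star=\min\{\|x\|_0:f(x)\ge\tau\},\qquad \tau=(1-\rho)F_k+\rho f(0).\tag{1}
$$
This is the terminal problem of Daulton et al. whenever some global maximizer has at most $k$ changes. Otherwise it measures improvement against $F_k$ instead of the global maximum $f^\star$. Proposition 6.7 shows that competing with $f^\star$ in general is exponentially expensive.

Trials may also have to be simple. A policy has **cap** $m$, where $k\le m\le d$, if it always satisfies $\|x_t\|_0\le m$.

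Throughout, $c$ and $C$ denote positive constants that depend only on $(k,\nu,B,\sigma)$.

## 5 Methodology

### 5.1 Sparse Trials and Extrapolation

To estimate $f(x)$ at a sparse point $x$, we average trials that nearly agree with $x$ on $A(x)$. These trials also change other coordinates. We remove that effect by extrapolating the rate of changes to zero.

Given a budget $T$, let $M=\lceil2\log_2T\rceil$ and $\xi=\cosh(1/M)$. Define
$$
t_i=\frac{\xi-\cos(i\pi/M)}{\xi+1},\qquad \gamma_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i}\quad(0\le i\le M),\qquad W=\sum_i|\gamma_i| .
$$
The $\gamma_i$ are the Lagrange weights for evaluation at zero.

For $p\in(0,1]^d$, let $\mu_p$ be the product law under which coordinate $j$ is uniform on $I_j$ with probability $p_j$, and is zero otherwise. A scalar $p$ denotes a constant vector.

A **$p$-draw** selects $i$ with probability $|\gamma_i|/W$, samples $Z\sim\mu_{t_ip}$, and records the noisy value $y$ at $Z$. If $\|Z\|_0>m$, it records $y=0$ and runs no trial.

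Fix $x\in\mathbb X_k$, put $A=A(x)$, and take widths $w\in(0,1/2]^A$. Let $\kappa_j$ be the sum over $i$ of $\gamma_i$ times the uniform density on the interval of length $t_iw_j$ that starts at $x_j$ and points toward the midpoint of $I_j$. These intervals lie in $I_j$. The score of a draw is
$$
Y=W\operatorname{sgn}(\gamma_i)\,y\prod_{j\in A}\frac{\mathbf 1\{Z_j\ne0\}\,\kappa_j(Z_j)}{t_ip_j}.\tag{2}
$$
For the bandwidth $b=(p,w)$, let $\hat f_b(x)$ be the average score of $n$ independent $p$-draws. The same draws serve every $x$ and $w$.

### 5.2 Choosing the Bandwidth

Let $\mathcal G=\mathbb X_k\cap T^{-2}\mathbb Z^d$ and $L=\log(2T^2|\mathcal G|M^{k+1})$. Since $|\mathcal G|\le(2dT^2)^k$, we have $L\le C\log(dT)$. Define
$$
H(b)=\prod_{j\in A}\frac1{t_0^2p_jw_j},\qquad s(b)=2^{k+1}(B+\sigma)\Big(2\sqrt{H(b)L/n}+H(b)L/n\Big).
$$

**Algorithm SEED.**

1. For each scalar $p\in\{2^{-l}m/(12d):0\le l<M\}$, make $n=\lfloor T/M\rfloor$ $p$-draws.
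2. For each $x\in\mathcal G$, consider all bandwidths with these $p$ and with $w_j\in\{2^{-1},\dots,2^{-M}\}$. Writing $\vee$ for the entrywise maximum, compute
$$
\Gamma(b)=\max_{b'}\big(|\hat f_{b\vee b'}(x)-\hat f_{b'}(x)|-2s(b')\big)_+ .
$$
3. Set $\hat f(x)=\hat f_{\hat b}(x)$, where $\hat b$ minimizes $\Gamma(b)+2s(b)$. Extend $\hat f$ to $\mathbb X_k$ by rounding coordinates toward zero.

SEED has cap $m$ and runs at most $T$ trials in one batch. It does not use $\theta$ or $\nu$.

## 6 Theoretical Analysis

All proofs are in Appendix A.

### 6.1 Preliminaries

Accuracy $\varepsilon$ corresponds to the resolution $h=\varepsilon^{1/\nu}$. The number of coordinates that are effectively relevant at this resolution is
$$
D(h)=\sum_{j=1}^d\min\{1,\theta_j/h^2\}.
$$
Let $\theta_{(1)}\ge\dots\ge\theta_{(d)}$ be the sorted entries of $\theta$, which we call its *profile*. The complexity of the problem is
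$$
N(\varepsilon)=\frac1{\varepsilon^2}\,\max\Big\{D(h),\frac dm\Big\}^{k}\,\prod_{i=1}^k\max\Big\{1,\frac{\sqrt{\theta_{(i)}}}h\Big\},\qquad h=\varepsilon^{1/\nu}.
$$
The three factors pay for the noise, for the identities of the changed coordinates, and for their values.

### 6.2 The Cost of a Minimal Intervention

**Theorem 6.1 (Upper bound).** *Let $\theta\ge0$, $f\in\mathcal F(\theta)$ and $\varepsilon\in(0,1]$. If $T\ge CN(\varepsilon)\log^{4k+2}(dT)$ and $T\ge2$, then with probability at least $1-T^{-2}$, SEED satisfies*
$$
\sup_{x\in\mathbb X_k}|\hat f(x)-f(x)|\le\varepsilon .
$$

**Theorem 6.2 (Lower bound).** *Fix $\varepsilon\le c$ and any profile with $\theta_{(k)}\ge C\varepsilon^{2/\nu}$. Consider any policy with cap $m$ whose trials all satisfy $\|x_t\|_2^2\ge v_0d$, where $v_0=0$ is allowed. The policy may know the profile and may recommend any $\hat x\in\mathbb X$. Suppose that*
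$$
T\le c\,N(\varepsilon)\exp\big(c\,v_0D(\varepsilon^{1/\nu})\big).
$$
*Then there are $\theta$ with this profile and $f\in\mathcal F(\theta)$ such that $f(0)=0$, $f^\star=F_k\ge4\varepsilon$, and $\mathbb P(f(\hat x)\ge\varepsilon)\le1/2$.*

With $v_0=0$, the theorems match up to logarithms. They also show how simple the trials can be, and how close to the default they must be:

- A cap is free down to $m=d/D(h)$. Below that level, the cost grows as $m^{-k}$.
- A policy that never comes within distance $\sqrt{v_0d}$ of the default loses a factor $\exp(cv_0D(h))$. Pruning its final recommendation cannot repair this.

**Corollary 6.3 (Minimum cardinality).** *Put $\hat\tau=(1-\rho)\max_{\mathbb X_k}\hat f+\rho\hat f(0)$. Let $\hat k$ be the least $j$ with $\max_{\mathbb X_j}\hat f\ge\hat\tau-2\varepsilon$, and let $\hat x$ maximize $\hat f$ on $\mathbb X_{\hat k}$. On the event of Theorem 6.1, simultaneously for all $\rho$,*
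$$
\|\hat x\|_0\le k^\star,\qquad f(\hat x)\ge\tau-4\varepsilon .
$$
*If $|F_j-\tau|>4\varepsilon$ for all $0\le j\le k$, then $\hat x$ solves (1) exactly.*

For $\rho\le1/2$, the instances of Theorem 6.2 have $\tau\ge2\varepsilon$. The budget in Corollary 6.3 is therefore optimal up to logarithms.

### 6.3 One, Two or Three Dimensions per Change

**Corollary 6.4 (Rates).** *Let $m=d\ge\varepsilon^{-2/\nu}$ and $\varepsilon\le c$. With unknown $\theta$, the minimax number of trials needed to come within $\varepsilon$ of $F_k$ with probability $3/4$ is as follows, up to powers of $\log(d/\varepsilon)$.*

| Inverse squared lengthscales | Trials |
|---|---|
| $d_0\ge k$ entries equal to one, the rest zero | $d_0^k\,\varepsilon^{-2-k/\nu}$ |
| $\theta_{(j)}=j^{-1/q}$, with $0<q\le1$ | $\varepsilon^{-2-(1+2q)k/\nu}$ |
| Worst case over $\Theta$ | $\varepsilon^{-2-3k/\nu}$ |
| Profile of an i.i.d. $\mathrm{HalfCauchy}(1/d)$ sample, with probability at least $0.9$ | $\varepsilon^{-2-3k/\nu}$ |

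The last row shows that the factor three arises for typical SAAS lengthscales at global scale $1/d$. Part of this factor is the cost of not knowing $\theta$.

**Proposition 6.5 (Known lengthscales).** *Let $m=d$, and let $\theta\in\Theta$ be known. The conclusion of Theorem 6.1 is attainable once $T\ge C\varepsilon^{-2-2k/\nu}\log^{4k+1}(dT)$. Conversely, if $\varepsilon\le c$ and $d\ge\varepsilon^{-2/\nu}$, then for some known $\theta\in\Theta$, coming within $\varepsilon$ of $F_k$ with probability $3/4$ requires $c\,\varepsilon^{-2-2k/\nu}$ trials.*

### 6.4 Regret Bounds

Let $m=d$, and define
$$
R_T=\sum_{t\le T}\big(F_k-f(x_t)\big),\qquad r=2\nu+3k+(\nu-2)_+ .
$$

**Theorem 6.6 (Minimax regret).** *There is a policy, using $(k,\nu,B,\sigma,T)$ but not $\theta$, such that for all $T\ge2$, $\theta\in\Theta$ and $f\in\mathcal F(\theta)$,*
$$
\mathbb ER_T\le C\,T^{1-\nu/r}\log^{4k+2}(dT).
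$$
*Conversely, let $T\ge C$ and $d\ge T^{2/3}$. For every policy there are $\theta\in\Theta$ and $f\in\mathcal F(\theta)$ with*
$$
\mathbb ER_T\ge c\,T^{1-\nu/r}(\log T)^{-k/6}.
$$

For $\nu\le2$, this is the usual Matérn rate in dimension $3k$. For $\nu>2$, including Matérn-$5/2$, it is strictly worse. The incidental changes in an informative trial then cost about $h^2$, which exceeds the improvement $h^\nu$ being sought.

### 6.5 Extensions

**Several outputs.** The design does not depend on $f$. By a union bound, one batch estimates several objectives and constraints uniformly on $\mathbb X_k$, each with its own unknown lengthscales.

**Unrestricted optima.** The restriction to few changes is what makes polynomial rates possible on $\Theta$.

**Proposition 6.7.** *Let $\theta_j=1/d$ be known, with $\varepsilon\le c$ and $d\ge\varepsilon^{-2/\nu}$. Coming within $\varepsilon$ of $f^\star$ with probability $3/4$ for all $f\in\mathcal F(\theta)$ requires $\exp(c\,\varepsilon^{-2/\nu})$ trials.*

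## 7 Discussion

Minimal interventions can be found without estimating lengthscales, and under approximate sparsity the ambient dimension costs only logarithmic factors. However, treating long lengthscales as infinite gives the wrong exponent. The results also give a statistical reason to keep trials near the default during the search, as BONSAI aims to do.

We do not show that BONSAI itself attains these rates. Our bounds are worst-case over RKHS balls, the constants grow quickly with $k$, and the logarithmic powers are not tight. Computing $\hat f$ takes time $(dT)^{O(k)}$, and we report no experiments. An acquisition-based policy with the same guarantees remains open.

## A Proofs and Additional Theoretical Results

### A.1 Standard Facts

Put $\eta(h)=\mathbb P(\Lambda>h^{-2})^{1/2}$. The gamma density gives $ch^\nu\le\eta(h)\le Ch^\nu$ for $0<h\le1$. Also, $D(h)\le D(h/a)\le a^2D(h)$ for $a\ge1$. We write $\|Q\|$ for the total mass of $|Q|$.

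**(F1) Reproducing property.** For $f\in\mathcal F(\theta)$ and a finite signed measure $Q$,
$$
\Big|\int f\,dQ\Big|^2\le B^2\iint K_\theta\,dQ\,dQ .
$$
In particular, $|f|\le B$.

**(F2) Mixtures.** Let $\Phi$ be a linear map into a Euclidean space with $\|\Phi x\|_2=\|x\|_\theta$. For a measurable family of signed measures $Q_\lambda$, the function
$$
x\mapsto\mathbb E\int e^{-\Lambda\|\Phi x-z\|_2^2}\,dQ_\Lambda(z)
$$
has squared RKHS norm at most $\mathbb E\|Q_\Lambda\|^2$. Indeed, if $\phi_\lambda$ is the unit-norm Gaussian feature map, then $(\phi_\lambda(\Phi x))_\lambda$ is a feature map for $K_\theta$. The function is its inner product with $(\int\phi_\lambda\,dQ_\lambda)_\lambda$.

**(F3) Testing.** Fix a policy, a function $f_0$ and a prior on $f$. Let $\mathbb E_0$ denote expectation when the policy runs on $f_0$. Suppose that
$$
\mathbb E_0\sum_t\mathbb E_{\rm prior}(f-f_0)^2(x_t)\le\sigma^2/4 .
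$$
Then every $[0,1]$-valued statistic $S_f$ of the run, which may depend on $f$, satisfies
$$
\mathbb E_{\rm prior}\mathbb E_fS_f\le\mathbb E_{\rm prior}\mathbb E_0S_f+1/4 .
$$
The chain rule bounds the average Kullback–Leibler divergence by $1/8$, and the claim follows from Pinsker's and Jensen's inequalities.

**(F4) Bernstein** (Boucheron et al., 2013, Theorem 2.10). Suppose that $\mathbb E|Y|^l\le l!\,a^lH^{l-1}$ for all integers $l\ge2$. With probability at least $1-2e^{-L}$, the mean of $n$ independent copies is within $a(2\sqrt{HL/n}+HL/n)$ of $\mathbb EY$.

**(F5) Negative association** (Joag-Dev and Proschan, 1983). If $(Y_i)$ is a uniform permutation of fixed numbers and the $g_i$ are nonnegative and nonincreasing, then $\mathbb E\prod_ig_i(Y_i)\le\prod_i\mathbb Eg_i(Y_i)$.

### A.2 The Upper Bound

The nodes $t_i$ increase to $1$ from $t_0=\tanh^2(1/(2M))\ge1/(5M^2)$, and $\gamma_i$ has sign $(-1)^i$. The degree-$M$ Chebyshev polynomial, evaluated at $\xi-(\xi+1)t$, equals $(-1)^i$ at $t=t_i$ and $\cosh1$ at $t=0$. Hence $W=\cosh1<2$.

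The extrapolation error $\mathcal Eg=\sum_i\gamma_ig(t_i)-g(0)$ therefore satisfies
$$
\mathcal E\,t^a=0\quad(a\le M),\qquad|\mathcal E\,t^a|\le2\quad(a>M).\tag{3}
$$

Fix $x\in\mathbb X_k$ with support $A$. Let $\omega_p$ be the signed measure $\sum_i\gamma_i\mu_{t_ip}$ on the coordinates outside $A$, restricted to vectors with at most $m-|A|$ nonzero entries. By (2),
$$
\bar f_b(x):=\mathbb E\hat f_b(x)=\int f\;d\Big(\bigotimes_{j\in A}\kappa_j\otimes\omega_p\Big).\tag{4}
$$
Every factor in (4) has total variation at most $2$.

**Lemma A.1 (Dimension-free extrapolation).** *Let $f\in\mathcal F(\theta)$ and $0<h\le1$, and put $\beta=h^\nu+1/T$. The following bounds hold for all fixed values of the coordinates that are not integrated.*

1. *If $\theta_jw_j^2\le h^2$, then $|\int f\,d(\kappa_j-\delta_{x_j})|\le C\beta$.*
2. *If $\sum_jp_j\min\{1,\theta_j/h^2\}\le1$, and either $m=d$ or $\sum_jp_j\le m/12$, then $|\int f\,d(\omega_p-\delta_0)|\le C\beta$.*

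*Proof.* For probability measures $(Q_t)_{0\le t\le1}$ on $\mathbb X$, set
$$
\Psi_\lambda(t,t')=\iint e^{-\lambda\|z-z'\|_\theta^2}\,dQ_t(z)\,dQ_{t'}(z').
$$
By (F1), $|\mathcal E\int f\,dQ_t|^2\le B^2\,\mathbb E[(\mathcal E\otimes\mathcal E)\Psi_\Lambda]$. Since $0\le\Psi_\lambda\le1$, we always have $|(\mathcal E\otimes\mathcal E)\Psi_\lambda|\le9$.

Suppose that for $\lambda\le h^{-2}$, the function $\Psi_\lambda$ extends to an entire function bounded by $e^{16}$ on the polydisc $|t|,|t'|\le2$. By Cauchy's estimates, its coefficient of $t^at'^{a'}$ is at most $e^{16}2^{-a-a'}$ in modulus. Then (3) gives
$$
\Big|\mathcal E\int f\,dQ_t\Big|^2\le B^2\big(4e^{16}4^{-M}+9\eta(h)^2\big)\le C\beta^2.\tag{5}
$$
We verify this supposition in both cases.

*Part 1.* Let $Q_t$ make coordinate $j$ uniform on the window of length $tw_j$. With $U,U'$ independent and uniform on $[0,1]$,
$$
\Psi_\lambda(t,t')=\mathbb E\exp\big(-\lambda\theta_jw_j^2(tU-t'U')^2\big).
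$$
The exponent has modulus at most $16$ on the polydisc.

*Part 2, before restriction.* Let $Q_t=\mu_{tp}$ outside $A$. Then
$$
\Psi_\lambda(t,t')=\prod_{j\notin A}\Big(1-\alpha_j\big[tp_j(1-t'p_j)+t'p_j(1-tp_j)\big]-\alpha_j'\,tt'p_j^2\Big).
$$
Here $\alpha_j=1-\mathbb Ee^{-\lambda\theta_jU^2}$ and $\alpha_j'=1-\mathbb Ee^{-\lambda\theta_j(U-U')^2}$, with $U,U'$ now uniform on $I_j$. Both lie in $[0,\min\{1,\theta_j/h^2\}]$.

On the polydisc, factor $j$ has modulus at most $1+16p_j\min\{1,\theta_j/h^2\}$. The product is thus at most $e^{16}$.

*The cap.* If $m=d$, the restriction removes nothing. Otherwise, the probability that $\mu_{tp}$ has support $S$ outside $A$ is
$$
q_S(t)=\prod_{j\in S}tp_j\prod_{j\notin A\cup S}(1-tp_j)=\sum_aq_{S,a}t^a .
$$
Its coefficients satisfy
$$
\sum_{S,a}|q_{S,a}|2^a=\prod_{j\notin A}(1+4p_j)\le e^{m/3}\le2^{m/2}.
$$
A removed support has $|S|>m-k$, so $q_{S,a}=0$ for $a\le m-k$. The law conditional on the support does not depend on $t$. By (3), the removed part therefore has total variation
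$$
\sum_{S\text{ removed}}|\mathcal Eq_S|\le2\cdot2^{m/2-\max\{M,\,m-k\}}\le2^{1+k/2-M/2}\le C/T .
$$
Together with (5) and $|f|\le B$, this proves Part 2. ∎

Call $b$ *admissible at $h$* if it satisfies the hypothesis of Part 2, and that of Part 1 for every $j\in A$.

**Lemma A.2 (Estimation errors).** *In the notation of Lemma A.1:*

1. *If $b$ is admissible at $h$, then $|\bar f_b(x)-f(x)|\le C\beta$. If $b$ and $b'$ lie on SEED's grid, then also $|\bar f_{b\vee b'}(x)-\bar f_{b'}(x)|\le C\beta$.*
2. *For every $b$, we have $|\hat f_b(x)-\bar f_b(x)|\le s(b)$ with probability at least $1-2e^{-L}$.*
3. *If $\sqrt{\theta_{(1)}}\le hT$, then rounding $x$ to $\mathcal G$ changes $f$ by at most $C\beta$.*

*Proof.* For Part 1, replace the at most $k+1$ factors of (4) by point masses, one at a time. By Lemma A.1, each replacement costs at most $2^kC\beta$. The bandwidths $b\vee b'$ and $b'$ differ only in entries where $b'$ is smaller than $b$. In those entries both values satisfy Lemma A.1, so the same replacement argument applies.

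For Part 2, the multiplier of $y$ in (2) is bounded in modulus by $2^{k+1}H(b)$, and its expected modulus is at most $2^{k+1}$. Conditional on the draw, $\mathbb E|y|^l\le(B+\sigma\sqrt l)^l\le l!(B+\sigma)^l$. Apply (F4) with $a=2^{k+1}(B+\sigma)$.

For Part 3, the rounded point $x'$ has $\|x-x'\|_\theta^2\le kh^2/T^2$. By (F1),
$$
|f(x)-f(x')|^2\le2B^2\,\mathbb E\min\{1,\Lambda\|x-x'\|_\theta^2\}\le2B^2\big(k/T^2+\eta(h)^2\big).\qquad∎
$$

**Proof of Theorem 6.1.** With probability at least $1-T^{-2}$, Lemma A.2(2) holds for all $x\in\mathcal G$ and all grid bandwidths. Work on this event, and take $h=c_0\varepsilon^{1/\nu}$ for a small constant $c_0$.

Each factor of $N(\varepsilon)$ is at least one. The budget condition thus gives $D(h)\le T$ and $\sqrt{\theta_{(1)}}\le hT$. The grid reaches below $1/T$ in every entry, so it contains an admissible $b$ with
$$
1/p\le\max\{2D(h),12d/m\},\qquad 1/w_j\le2\max\{1,\sqrt{\theta_j}/h\}.
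$$
Consequently,
$$
H(b)L/n\le C\varepsilon^2N(\varepsilon)\log^{4k+2}(dT)/T .
$$

Since $s$ is nonincreasing in each entry, Lemma A.2 gives $\Gamma(b)\le C\beta$. Passing through $b\vee\hat b$ and using the definition of $\hat b$,
$$
|\hat f_{\hat b}(x)-\hat f_b(x)|\le\Gamma(b)+2s(\hat b)+\Gamma(\hat b)+2s(b)\le2\Gamma(b)+4s(b).
$$
Including rounding, the error is at most $C\beta+5s(b)$. This is at most $\varepsilon$ if we first take $c_0$ small and then take the budget constant large. ∎

**Proof of Corollary 6.3.** We have $|\hat\tau-\tau|\le\varepsilon$. Hence $\max_{\mathbb X_{k^\star}}\hat f\ge\tau-\varepsilon\ge\hat\tau-2\varepsilon$, which gives $\hat k\le k^\star$. Also $f(\hat x)\ge\hat\tau-3\varepsilon\ge\tau-4\varepsilon$.

Under the separation condition, this forces $F_{\hat k}>\tau+4\varepsilon$. Then $f(\hat x)\ge F_{\hat k}-2\varepsilon>\tau$. ∎

### A.3 The Lower Bound

Fix $0<h\le1$ and a profile with $\theta_{(k)}\ge h^2$. Draw a uniform permutation $\pi$ and set $\theta_{\pi(i)}=\theta_{(i)}$. Independently, draw $u$ uniformly from $[1/4,1/2]^k$. Define
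$$
\chi(a,u,z)=e^{-a(z-u)^2}-e^{-a(z+u)^2},
$$
$$
\psi(x)=\mathbb E_\Lambda\Big[\prod_{i\le k}\chi(\Lambda\theta_{(i)},u_i,x_{\pi(i)})\prod_{i>k}e^{-\Lambda\theta_{(i)}x_{\pi(i)}^2}\ \Big|\ \Lambda>h^{-2}\Big].
$$
The first product vanishes unless all of $A=\{\pi(1),\dots,\pi(k)\}$ is changed. The second suppresses the signal when too much else is changed.

Let $x^u\in\mathbb X_k$ have entry $u_i$ at coordinate $\pi(i)$, and put $v(x)=\|x\|_2^2/d\in[0,1]$.

**Lemma A.3 (Masking).**

1. *The RKHS norm of $\psi$ is at most $2^k/\eta(h)$.*
2. *We have $\psi(0)=0$ and $\psi(x^u)\ge5^{-k}$. If $\psi(x)>0$, resetting the coordinates outside $A$ does not decrease $\psi$.*
3. *For each fixed $x\in\mathbb X$, with $v=v(x)$,*
$$
\mathbb E_{\pi,u}\,\psi(x)^2\le C\,v^ke^{-D(h)v/2}\prod_{i\le k}\frac h{\sqrt{\theta_{(i)}}}.
$$

*Proof.* Expanding the first product gives $2^k$ signed Gaussians, so (F2) proves Part 1.

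For Part 2, $\chi(a,u,z)$ has the sign of $z$. Moreover, $\chi(a,u,u)\ge1-e^{-1/4}>1/5$ when $a\ge1$ and $u\ge1/4$.

For Part 3, we first show that for $u\in[1/4,1/2]$,
$$
|\chi(a,u,z)|=e^{-a(|z|-u)^2}\big(1-e^{-4au|z|}\big)\le100|z|\,e^{-a(|z|-u)^2/2}.
$$
This is immediate if $|z|\ge1/8$. Otherwise, combine $1-e^{-4au|z|}\le2a|z|$, $(|z|-u)^2\ge1/64$ and $2ae^{-a/128}\le100$.

Put $y_j=x_j^2$, $a_i=\min\{1,\theta_{(i)}/h^2\}$ and $D=D(h)$. Use $\Lambda>h^{-2}$ in the last bound, square, and integrate over $u$. This gives
$$
\mathbb E_u\psi(x)^2\le C\prod_{i\le k}\frac{h\,y_{\pi(i)}}{\sqrt{\theta_{(i)}}}\cdot\exp\Big(-\sum_{i>k}a_iy_{\pi(i)}\Big).\tag{6}
$$

Condition on $\pi(1),\dots,\pi(k)$. The remaining $y_j$ have mean at least $v-k/d$, and $\sum_{i>k}a_i=D-k$. By (F5) and the bound $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of the exponential in (6) is at most
$$
\exp\big(-(D-k)(v-k/d)/2\big)\le e^ke^{-Dv/2}.
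$$
Here we used $v\le1$ and $D\le d$. Finally, Maclaurin's inequality gives $\mathbb E_\pi\prod_{i\le k}y_{\pi(i)}\le v^k$. ∎

From now on, let $g=4\cdot5^k\varepsilon\,\psi$. Then $g(x^u)\ge4\varepsilon$. There is a constant $C_1\ge1$ such that $g$ has norm at most $B/2$ whenever $h\ge C_1\varepsilon^{1/\nu}$.

**Proof of Theorem 6.2.** Take $h=C_1\varepsilon^{1/\nu}$, $f=g$ and $f_0=0$. By Lemma A.3(2), $f^\star=F_k\ge4\varepsilon$.

Every trial has $v_0\le v\le m/d$. Therefore
$$
v^ke^{-D(h)v/2}\le C\min\{m/d,\,1/D(h)\}^k\,e^{-D(h)v_0/4}.
$$
By Lemma A.3(3), every permitted trial $x$ satisfies
$$
\mathbb E_{\rm prior}\,g(x)^2\le CN(\varepsilon)^{-1}\exp\big(-cv_0D(\varepsilon^{1/\nu})\big).
$$
The bound on $T$ now gives the hypothesis of (F3).

For any fixed $\hat x$, Markov's inequality and Lemma A.3(3) give
$$
\mathbb P_{\rm prior}(g(\hat x)\ge\varepsilon)\le C\big(h/\sqrt{\theta_{(k)}}\big)^k\le1/4 .
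$$
By (F3), the average of $\mathbb P_f(f(\hat x)\ge\varepsilon)$ is at most $1/2$. Some $f$ attains this bound. ∎

### A.4 Rates and Extensions

**Proof of Corollary 6.4.** By Theorems 6.1 and 6.2, it suffices to estimate $D(h)$ and the top $k$ entries, with $h=\varepsilon^{1/\nu}$.

In the first row, $D(h)=d_0$. In the second, $\min\{1,z\}\le z^q$ gives
$$
\lfloor h^{-2q}\rfloor\le D(h)\le h^{-2q}(1+\log d).
$$

On $\Theta$, we have $D(h)\le h^{-2}$ and $\theta_{(1)}\le1$. The profile
$$
\theta_{(i)}=\frac1{2d}+\frac{\mathbf 1\{i\le k\}}{2k}\tag{7}
$$
lies in $\Theta$ and has $D(h)\ge h^{-2}/2$ whenever $d\ge h^{-2}$.

In the last row, for $z\ge1/d$, the count $\#\{j:\theta_j>z\}$ is binomial with mean in $[1/(2z),1/z]$. Integrating the tail gives $\mathbb ED(h)\le h^{-2}(1+\log d)$. By Markov's and Chebyshev's inequalities, each of the following fails with probability at most $1/40$ when $h$ is small:
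$$
\theta_{(1)}\le40,\qquad\theta_{(k)}\ge\frac1{320k},\qquad D(h)\ge\frac1{4h^2},\qquad D(h)\le\frac{40(1+\log d)}{h^2}.\qquad∎
$$

**Proof of Proposition 6.5.** Take $h=c_0\varepsilon^{1/\nu}\le1/2$, and set
$$
w_j=\min\{1/2,\,h/\sqrt{\theta_j}\},\qquad p_j=h^2/(2w_j)\le1 .
$$
Since $\max\{2,z\}\min\{1,z^2\}\le2z^2$, we have $\sum_jp_j\min\{1,\theta_j/h^2\}\le\sum_j\theta_j\le1$. This bandwidth is therefore admissible, and $H(b)\le CM^{4k}h^{-2k}$. Lemma A.2 with $n=T$ proves the upper bound.

For the lower bound, take $h=C_1\varepsilon^{1/\nu}$ and $d'=\lfloor h^{-2}\rfloor$. Set $\theta_j=h^2$ for $j\le d'$ and $\theta_j=0$ otherwise. Apply Lemma A.3 to the first $d'$ coordinates. Permuting these does not change $\theta$, so revealing $\theta$ gives no information.

Here $D(h)=d'$, so $\mathbb E_{\rm prior}\,g(x)^2\le C\varepsilon^2h^{2k}$ for all $x$. Markov's inequality and (F3) conclude as in Theorem 6.2. ∎

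**Proof of Proposition 6.7.** Take $h=C_1\varepsilon^{1/\nu}$ and draw $z$ uniformly from $\{0,1/2\}^d$. Let
$$
f(x)=4\varepsilon\,\mathbb E\big[e^{-\Lambda\|x-z\|_\theta^2}\mid\Lambda>h^{-2}\big].
$$
By (F2), $f\in\mathcal F(\theta)$, and $f^\star=4\varepsilon$. For fixed $x$, the events $|x_j-z_j|\ge1/4$ are independent, each with probability at least $1/2$. Hence
$$
\mathbb E_zf(x)^2\le16\varepsilon^2\Big(\frac{1+e^{-1/(8dh^2)}}2\Big)^d\le16\varepsilon^2e^{-1/(32h^2)}.
$$
Again apply Markov's inequality and (F3). ∎

### A.5 Cumulative Regret

For a set $S$ of coordinates, let $V(S)=\sup\{|f(x)-f(0)|:x\in\mathbb X,\ A(x)\subseteq S\}$.

**Lemma A.4 (Cost of a sparse trial).** *Let $\theta\in\Theta$, $f\in\mathcal F(\theta)$ and $0<h\le1$. If a random set $S$ contains each coordinate with probability at most $h^2$, then*
$$
\mathbb EV(S)\le Ch^{\min\{\nu,2\}}\sqrt{\log(e/h)} .
$$

*Proof.* Split the kernel according to whether $\Lambda\le h^{-2}$. By the extension and sum theorems of Aronszajn (1950), $f$ extends to $\mathbb R^d$ as $f_{\rm lo}+f_{\rm hi}$, where each summand has norm at most $B$ for its part of the kernel. Thus $|f_{\rm hi}|\le B\eta(h)$, and $f_{\rm lo}$ is smooth.

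Put $J^2=1+\mathbb E[\Lambda^2\mathbf 1\{\Lambda\le h^{-2}\}]$. Integrating the tail of $\Lambda$ gives $J^2\le Ch^{-2(2-\nu)_+}\log(e/h)$.

The second and fourth derivatives of $z\mapsto e^{-\lambda z^2}$ at zero are $-2\lambda$ and $12\lambda^2$. The reproducing property for derivatives therefore gives, for all $x\in\mathbb R^d$ and $z\in\mathbb R$,
$$
|\partial_zf_{\rm lo}(zx)|\le BJ\|x\|_\theta,\qquad|\partial_z^2f_{\rm lo}(zx)|\le4BJ\|x\|_\theta^2 .
$$
Taking $x$ to be the sign vector of $\nabla f_{\rm lo}(0)$ shows that $\|\nabla f_{\rm lo}(0)\|_1\le BJ$. By Taylor's theorem,
$$
V(S)\le2B\eta(h)+\sum_{j\in S}\big(|\partial_jf_{\rm lo}(0)|+2BJ\theta_j\big).
$$
Its expectation is at most $2B\eta(h)+3BJh^2$. ∎

**Proof of Theorem 6.6, upper bound.** Put $h_*=T^{-1/r}$ and $\mathcal G_0=\mathcal G$. Run phases $l=1,2,\dots$ while $h_l=2^{-l}\ge h_*$. Phase $l$ uses $b=(p,w)$ with $p=h_l^2$ and $w_j=h_l$, which is admissible at $h_l$ for every $\theta\in\Theta$. It makes
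$$
n_l=\big\lceil h_l^{-2\nu}(t_0^2h_l^3)^{-k}L\big\rceil
$$
$p$-draws.

The policy evaluates a draw $Z$ only if $A(Z)\supseteq A(x)$ for some $x\in\mathcal G_{l-1}$. The other draws have score zero at every such $x$, so skipping them does not alter those estimates. It then keeps
$$
\mathcal G_l=\Big\{x\in\mathcal G_{l-1}:\hat f_b(x)\ge\max_{\mathcal G_{l-1}}\hat f_b-2C_0h_l^\nu\Big\}.
$$
After the last phase it plays any survivor. It stops as soon as $T$ trials have been run.

For the analysis, generate all draws and their observations in advance. Since $h_l^\nu\ge1/T$, Lemma A.2 gives a constant $C_0$ such that every estimate in every phase is within $C_0h_l^\nu$ of $f$. This fails with probability at most $T^{-2}\log_2T$, which contributes $O(1)$ to the regret.

Otherwise the best grid point always survives. By Lemma A.2(3), its value is within $Ch_*^\nu$ of $F_k$. Hence $F_k-f(x)\le Ch_l^\nu$ on $\mathcal G_{l-1}$.

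If $Z$ is evaluated because of the survivor $x$, then both points are supported in $A(Z)$. Therefore
$$
F_k-f(Z)\le Ch_l^\nu+2V(A(Z)).
$$
The right side is nonnegative, so we may sum it over all draws, whether evaluated or not. Lemma A.4 then gives
$$
\mathbb ER_T\le C\log^{4k+2}(dT)\sum_lh_l^{-2\nu-3k+\min\{\nu,2\}}+CTh_*^\nu .
$$
The exponent in the sum is $\nu-r<0$, and $h_*^{\nu-r}=Th_*^\nu=T^{1-\nu/r}$. ∎

**Proof of Theorem 6.6, lower bound.** Take $h=T^{-1/r}$ and the profile (7). Since $d\ge T^{2/3}\ge h^{-2}$, Lemma A.3 gives
$$
\mathbb E_{\rm prior}\,g(x)^2\le C\varepsilon^2h^kv(x)^ke^{-v(x)/(4h^2)}\le C\varepsilon^2h^{3k}\min\{1,v(x)/h^2\}.\tag{8}
$$
Let $S$ be the fraction of rounds with $g(x_t)\ge\varepsilon$. When the policy runs on any fixed $f_0$, the prior mean of $S$ is at most $Ch^{3k}\le1/4$.

*Case $\nu\le2$.* Take $f_0=0$, $f=g$ and $\varepsilon=c_1h^\nu$. The sum in (F3) is at most $CT\varepsilon^2h^{3k}=Cc_1^2$. For small $c_1$, the mean of $S$ under the alternatives is therefore at most $1/2$.

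Every round has nonnegative regret, and rounds with $g(x_t)<\varepsilon$ have regret at least $3\varepsilon$. The average regret is thus at least $\varepsilon T$.

*Case $\nu>2$.* We add a baseline that charges for changes but reveals almost nothing about $A$. Put
$$
\alpha=c_2(\log T)^{-k/2}\le1,\qquad R=1+\sqrt{\log T},\qquad\varepsilon=c_1\alpha^{1/3}h^\nu .
$$
Define
$$
f_0(x)=\alpha\,\mathbb E\big[e^{-\Lambda v(x)/2}\mid1\le\Lambda\le2\big],
$$
$$
f_A(x)=\alpha\,\mathbb E\Big[e^{-\Lambda v(x)/2}\prod_{j\in A}\zeta_\Lambda(x_j)\ \Big|\ 1\le\Lambda\le2\Big],
$$
where $\zeta_\lambda(z)$ is the mass that $\mathcal N\big(z/\sqrt{2k},\,1/(2\lambda)\big)$ gives to $[-R,R]$.

By (F2), $f_0$ has norm at most $C\alpha$ for the constant vector $\theta_j=1/(2d)$.

For $f_A$, apply (F2) with $\Phi x=(x/\sqrt{2d},\,x_A/\sqrt{2k})$ and with $Q_\lambda$ a multiple of Lebesgue measure on $\{0\}\times[-R,R]^k$. This bounds the norm of $f_A$ by $C\alpha R^k$, for the same $\theta$ as $g$. For small $c_1$ and $c_2$, both $f_0$ and $f=f_A+g$ thus belong to the class.

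Gaussian tails give $1-1/T\le\zeta_\lambda(z)\le1$ for $|z|\le1$ and $\lambda\ge1$. Consequently,
$$
0\le f_0-f_A\le k/T,\qquad\alpha v(x)/4\le\alpha-f_0(x)\le\alpha v(x).\tag{9}
$$

If the expected regret on $f_0$ exceeds $\varepsilon T$, we are done. Otherwise (9) gives $\mathbb E_0\sum_tv(x_t)\le4\varepsilon T/\alpha$. By (8), and because $r=3\nu+3k-2$, the sum in (F3) is at most
$$
C\varepsilon^3h^{3k-2}T/\alpha+2k^2/T=Cc_1^3+2k^2/T .
$$
For small $c_1$ and large $T$, the mean of $S$ under the alternatives is again at most $1/2$.

Since $\nu/r<1/3$ and $d\ge T^{2/3}$, we have $k/d+k/T\le\varepsilon$ for large $T$. Hence (9) gives $F_k\ge f(x^u)\ge\alpha+3\varepsilon$. A round with $g(x_t)<\varepsilon$ therefore has regret at least $2\varepsilon$.

Every other round has nonnegative regret, because resetting the coordinates outside $A$ decreases neither $g$ nor $f_A$. The average regret is thus at least
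$$
\varepsilon T\ge c\,T^{1-\nu/r}(\log T)^{-k/6}.\qquad∎
$$
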